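\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Capacity Laws for Probabilistic Per-Packet Real-Time Scheduling with Acknowledgements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probabilistic Per-packet Real-time Communications (PPRC) requires every packet to meet its deadline with a prescribed probability. Existing PPRC schedulers reserve, for each packet of link $j$, all $X_j$ transmissions that this probability calls for. We ask how many channels the guarantee itself needs. We assume a conflict graph, independent losses, link reliabilities and delivery targets of at least $1/2$, and acknowledgements after every slot.
For links of equal reliability and arbitrary periods, deadlines and targets, we give a one-hop schedulability test and a distributed scheduler. They use at most $O(\beta^2)$ times as many channels as the best centralized adaptive scheduler, where $\beta$ is the interference degree (at most $5$ for unit-disk graphs). Reservation can lose an unbounded factor even in one cell.
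For synchronous frames and heterogeneous reliabilities, we determine the capacity to first order in an ultra-reliable, many-link regime. There, the threshold number of channels $N$ is the one at which the vector $\big((X_j/(ND_j))^{D_j}\big)_j$ enters the stable set polytope of the conflict graph, $D_j$ being the deadline. In one cell, this is the classical density test with each term raised to the power of its deadline.
\end{abstract}

\begin{IEEEkeywords}
URLLC, probabilistic per-packet real-time communications (PPRC), conflict graph, schedulability test, capacity region, feedback.
\end{IEEEkeywords}

\section{Introduction}

Control loops and extended-reality streams depend on individual packets, so a good long-run delivery ratio is not enough for them. Chen et al.~\cite{chen} expressed this need of ultra-reliable, low-latency communications (URLLC) as the PPRC guarantee: each packet of link $j$ must arrive within $D_j$ slots with probability at least $S_j$. Meng, Zhang and Gross~\cite{ldp} posed the corresponding scheduling problem for multi-cell, multi-channel networks. They asked for a distributed scheduler, a local schedulability test, and a bound on their distance from the optimum, and they proposed local-deadline-partition (LDP) scheduling.

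Both works start from the same reduction. If a transmission succeeds with probability $p_j$, then $X_j=\lceil\log_{1-p_j}(1-S_j)\rceil$ attempts suffice, so a packet is treated as a deterministic job of size $X_j$. The necessary condition and the approximation ratio in~\cite{ldp} concern these jobs. They do not bound the capacity under the PPRC guarantee, because an acknowledged packet needs no further attempts. Average load does not give the answer either. The guarantee covers rare events in which many packets fail together, and a short deadline leaves few rounds in which to find out which packets they are.

\paragraph{Contributions}
We compare against all schedulers, including centralized and randomized ones that react to every acknowledgement. Under the model of Section~\ref{sec:model}, the results are as follows.
\begin{itemize}
\item For equal link reliabilities, we replace the pair (demand $X_j$, deadline $D_j$) by an explicit \emph{effective} pair $(a_j,h_j)$. A one-hop test on these pairs and a distributed scheduler determine the minimum number of channels within a factor $O(\beta^2)$ (Theorems~\ref{thm:suff} and~\ref{thm:opt}). The factor does not depend on the size or density of the network, the periods, the deadlines or the targets. Unequal reliabilities cost one further explicit factor.
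\item If moreover $2^{D_j}>X_j$ for all $j$, reliability and interference separate. Within a factor $O(\beta)$, it is enough that each link could meet its target alone and that each neighborhood could carry one transmission per packet (Theorem~\ref{thm:long}). Reservation can then waste a factor of order $X_j$.
\item For synchronous frames on any conflict graph, with heterogeneous reliabilities, deadlines and targets, we give upper and lower bounds with the same leading term (Theorem~\ref{thm:kraft}). In one cell, with work densities $\rho_j=X_j/D_j$, the reservation test $\sum_j\rho_j/N\le1$ becomes the Kraft-type inequality
\begin{equation}\label{eq:kraft}
\sum_j(\rho_j/N)^{D_j}\le 1 .
\end{equation}
For bounded clique-cover and reliability parameters, the bounds meet asymptotically when this threshold is much larger than both $\max_j\rho_j$ and $(\Delta+1)\log(2n)$. Here $n$ is the number of links and $\Delta$ is the maximum degree.
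\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} contains the scheduler, the test and the capacity bounds. Section~\ref{sec:num} works through examples, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Real-time computing scheduling}

Density tests go back to Liu and Layland~\cite{ll}, and demand-bound tests for sporadic tasks to Baruah, Mok and Rosier~\cite{bmr}. Our test has the demand-bound form, and two of our lemmas use the standard deadline-monotonic counting argument. What is new is the task system to which the test is applied. Recurring deadlines under combinatorial constraints have recently been studied without losses in~\cite{cps,jm}.

\subsection{Real-time communications in wireless networks}

Without deadlines, the capacity region of a conflict graph is its stable set polytope~\cite{te}, and maximal scheduling attains it within the interference degree~\cite{ckls}. With deadlines, Hou, Borkar and Kumar~\cite{hbk} and later authors~\cite{jsy,tg} study long-run delivery ratios. The per-packet guarantees of~\cite{chen,ldp} rest on reservation, and Yi et al.~\cite{yi} configure transmission opportunities for periodic flows under proactive hybrid ARQ. Anand and de Veciana~\cite{adv} do exploit feedback. They dimension one cell with Poisson traffic by a square-root staffing rule, for preset retransmission schemes.

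\subsection{Rounds versus error probability}

The closest mathematical work is in communication complexity. Huang, Pettie, Zhang and Zhang~\cite{hpzz} prove that testing $k$ equalities in $r$ rounds with error $2^{-E}$ takes $\Omega(Ek^{1/r})$ bits, and they give protocols that match or nearly match this. Their bound is the counterpart of \eqref{eq:kraft} for identical links. Our converses borrow their idea of following a geometrically shrinking set of unlucky items. Tower-like growth of the effort spent on each remaining item appears in~\cite{st,lw}. The potential in Theorem~\ref{thm:kraft} is in the spirit of Berlekamp's volume argument~\cite{berl}, and the priority rule in our third band is Jefferson's apportionment method~\cite{by}. None of these works treats heterogeneous deadlines and error targets with recurring arrivals or interference. Table~\ref{tab} compares the scheduling results.

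\begin{table}[!htbp]
\centering\small
\caption{Scheduling with deadline guarantees}\label{tab}
\begin{tabular}{|l|c|c|l|}\hline
 & Conflict graph & Per-packet target & Benchmark\\\hline
Delivery ratios \cite{jsy,tg} & yes & no & long-run delivery region\\\hline
Staffing rule \cite{adv} & no & yes & preset retransmission schemes\\\hline
Reservation \cite{chen,ldp} & in \cite{ldp} & yes & reservation schedules\\\hline
This paper & yes & yes & all adaptive schedulers\\\hline
\end{tabular}
\end{table}

\section{System Model and Problem Definition}\label{sec:model}

\subsection{Network model}

There are $n$ links, $N$ channels and slots $1,2,\dots$. A transmission occupies one channel for one slot. As in~\cite{ldp}, a link may send copies of a packet on several channels in the same slot. A transmission on link $j$ succeeds with probability $p_j\in[1/2,1)$, independently of everything else. Outcomes become known at the end of the slot. We write
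\[
\lambda_j=\log_2\frac1{1-p_j}\ge1,\qquad \mu=\frac{\max_j\lambda_j}{\min_j\lambda_j}.
\]

\subsection{Interference model}

The links are the vertices of a conflict graph $G_c$, and the links using one channel in one slot must form an independent set. Let $M_i^+$ consist of link $i$ and its neighbors, and let $\Delta$ be the maximum degree. The \emph{interference degree} $\beta$ is the largest size of an independent set inside some $M_i^+$. Let $\kappa$ be the least number such that every $M_i^+$ is a union of $\kappa$ cliques. Unit-disk graphs have $\beta\le5$ and $\kappa\le6$ at any density. A \emph{cell} is a clique.

For a vector $y\ge0$, let $\chi_f(y)$ be the least total weight of independent sets that covers each link $j$ with weight at least $y_j$. The stable set polytope is $\{y\ge 0:\chi_f(y)\le1\}$. The function $\chi_f$ is monotone, homogeneous and subadditive, and greedy coloring gives
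\begin{equation}\label{eq:greedy}
\chi_f(y)\le\max_i\sum_{j\in M_i^+}y_j .
\end{equation}

\subsection{PPRC traffic model}

Link $j$ has an integer period $T_j$, an integer deadline $D_j\le T_j$ and a target $S_j\in[1/2,1)$. Its packets are released at least $T_j$ slots apart, at times that do not depend on transmission outcomes. A packet released in slot $r$ may be sent in slots $r,\dots,r+D_j-1$. It is \emph{pending} in these slots until it is delivered.

\begin{definition}[PPRC guarantee \cite{chen}]
Every packet of every link $j$ misses its deadline with probability at most $\delta_j=1-S_j$.
\end{definition}

The demand $X_j$ is the integer with $(1-p_j)^{X_j}\le\delta_j<(1-p_j)^{X_j-1}$. The work density is $\rho_j=X_j/D_j$, and $\rho_{\max}=\max_j\rho_j$.

\subsection{PPRC scheduling problem}

Let $N^*$ be the least number of channels such that, for every release pattern, some scheduler provides the PPRC guarantee. That scheduler may be centralized and randomized, may know all release times, and sees all past outcomes. We want to determine $N^*$ and to approach it by local means. All our lower bounds use only the periodic pattern in which every link starts in slot $1$.

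\section{URLLC Scheduling with Acknowledgements}\label{sec:main}

\subsection{Overview}

A packet that has failed many times is rare, so it can be given many copies. Two effects limit how fast its allocation can grow. Put $b=1/(1-p)$. After $s$ failures, about $b^s$ further copies cost only a constant on average. Also, $R$ packets with $s$ attempts each fail together with probability $b^{-Rs}$, and this event cannot be ignored when $Rs$ is of order $X/D$. The channels must then be shared among all $R$ packets, which limits the growth factor per slot to about $ND/X$. We show that these two effects determine $N^*$.

In Sections~\ref{sec:alg}--\ref{sec:opt}, all links have the same reliability $p$ unless stated otherwise, and $b=1/(1-p)\ge2$.

\subsection{Proportional-escalation (PE) scheduling}\label{sec:alg}

The algorithm has an integer parameter $\nu\ge1$, which acts as a nominal number of channels.

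\begin{definition}[Effective Demand and Deadline]\label{def:eff}
For integers $X,d\ge1$, put $R=\nu d/X$ and
\[
f(s)=\max\{s/R,\ \log_b s\}.
\]
Let $\phi_\nu(X,d)$ be the result of applying $f$ to $X$ exactly $d-1$ times. Let $d_j$ be the least $d\le D_j$ with $\phi_\nu(X_j,d)\le1$, or $d_j=D_j$ if there is none. The \emph{effective demand} and \emph{effective deadline} of link $j$ are
\[
a_j=\max\{1,\phi_\nu(X_j,d_j)\},\qquad h_j=D_j-d_j+1 .
\]
\end{definition}

Thus $a_j$ attempts within the first $h_j$ slots leave enough time to escalate to $X_j$ attempts. Note that $a_j>1$ implies $h_j=1$. The map $f$ is an increasing bijection of $(0,\infty)$ with inverse $s\mapsto\min\{Rs,b^s\}$, and $\phi_\nu(X,d)$ is nondecreasing in $X$. We also have
\begin{equation}\label{eq:d2X}
d_j\le 2X_j .
\end{equation}
Indeed, $d=2X$ gives $R\ge2$, so $f(s)\le s-1/2$ for $s\ge1$ and $f(s)\le1$ for $s\le1$.

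Put $K=4096\beta\nu$, $R_j=\nu d_j/X_j$ and $\ell_j=\log_2(4R_j)$. Link $j$ is \emph{heavy} if $K<3X_j\ell_j$, and it then has the warm-up length $W_j=h_j+\lfloor d_j/(2\ell_j)\rfloor$.

Channels are grouped into \emph{bundles} of $13$. A \emph{shot} sends a copy of the packet on every channel of a bundle. The bundles form three bands, which run concurrently. Within a band they are handed out one at a time by the greedy step of LDP. The links that still want a bundle are considered by decreasing priority, with ties broken by identifier, and a link takes the bundle unless a neighbor has taken it. This step involves neighbors only.

\begin{algorithm}[!htb]
\caption{PE scheduling for a packet $J$ of link $j$ in slot $t$}
\begin{algorithmic}[1]
\STATE Let $z=z_J(t)$ be the number of shots that $J$ made before slot $t$, over all bands.
\STATE \textbf{Band 1} ($4\nu$ bundles). During its first $h_j$ slots, $J$ wants $\lceil a_j\rceil$ bundles in total, even if it is already delivered. Smaller $h_j$ has higher priority. Let $\tau_J$ be the slot in which it gets them.
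\STATE \textbf{Band 2} ($K$ bundles). If $j$ is heavy and $J$ is pending in one of its first $W_j$ slots, it wants $15(z+1)$ bundles. Smaller $W_j$ has higher priority.
\STATE \textbf{Band 3} ($K$ bundles). $J$ is \emph{eligible} if it is pending and $1\le t-\tau_J\le z$. It then wants $\lfloor 8zb^z\rfloor$ bundles. While it holds $y$ bundles of this band, its priority is $z/(y+1)$.
\STATE If $J$ is pending, it makes a shot on every bundle that it holds.
\end{algorithmic}
\end{algorithm}

\subsection{PPRC schedulability test}

The parameter $\nu$ \emph{passes the test} if, for every link $i$ and every integer $t\ge1$,
\begin{equation}\label{eq:test}
\sum_{j\in M_i^+,\ h_j\le t}a_j\Big(\frac1t+\frac1{T_j}\Big)\le\nu .
\end{equation}
Only the values $t=h_j$ with $j\in M_i^+$ need checking. Each link computes $(a_j,h_j)$ from its own parameters, so the test takes one exchange between neighbors. If $\nu$ passes, then all $R_j\ge1$: otherwise $a_j\ge X_j>\nu$ and $h_j=1$.

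For the analysis, draw in advance the outcomes of the successive shots of each packet $J$. Let $F_J$ be the number of failures before the first success. The $F_J$ are independent, and
\begin{equation}\label{eq:F}
\Pr(F_J\ge m)\le b^{-13m},\qquad z_J(t)\le F_J\ \text{ while $J$ is undelivered}.
\end{equation}
The next three lemmas treat the three bands.

\begin{lemma}\label{lem:1}
Suppose $\nu$ passes the test. Every packet $J$ gets its Band 1 bundles in a single slot $\tau_J$, which depends only on the release times. For all $i$ and $t$, at most $4\beta\nu$ packets of links in $M_i^+$ have $\tau_J=t$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:1}.\end{proof}

\begin{lemma}\label{lem:2}
Let any set $H$ of links run Band 2 on $K\ge512\nu$ bundles, with lengths $W_j\le D_j$ such that
\[
\sum_{j\in H\cap M_i^+,\ W_j\le W_i}\Big(\frac1{W_i}+\frac1{T_j}\Big)\le\nu\quad\text{for all } i\in H .
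\]
Fix a packet of a link $i\in H$. Except with probability $b^{-KW_i/256}$, after its first $W_i$ slots it is either delivered or has $z+1\ge\min\{2^{W_i},KW_i/8\}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:2}.\end{proof}

Now fix a packet $I$ of link $i$. If $I$ is eligible in slot $t$ and gets $y$ bundles of Band 3, fewer than it wants, define its \emph{congestion} as
\[
\pi_t=K\min\{1,\ z_I(t)/(y+1)\}.
\]
Otherwise put $\pi_t=0$. Congestion caps the growth factor of $z_I$ at no less than $K/\pi_t$. The key fact is that it has to be paid for by failures within $M_i^+$, whatever happens farther away.

\begin{lemma}\label{lem:3}
Suppose $\nu$ passes the test. For every integer $X\ge1$ and every fixed set $\mathcal T$ of fewer than $2X$ slots,
$\Pr\big(\sum_{t\in\mathcal T}\pi_t\ge3X\big)\le b^{-X}/4$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:3}.\end{proof}

\begin{theorem}[Schedulability Condition]\label{thm:suff}
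If $\nu$ passes the test, then PE scheduling provides the PPRC guarantee for every release pattern on $13(4+8192\beta)\nu$ channels.
\end{theorem}
\begin{proof}See Appendix~\ref{app:suff}.\end{proof}

Our test sums over whole neighborhoods, and not over the smaller feasible sets of~\cite{ldp}, because the condition in \cite[Theorem 3]{ldp} does not ensure that the reservations can be made. Take a $5$-cycle of links with $(T,D,X)=(7,7,3)$. For each edge, add a link with $(7,7,1)$ that conflicts with exactly its two ends. Every maximal clique is a triangle that meets every maximal independent set and has density $1$, so that condition holds with $N=1$. Yet the cycle needs $15$ opportunities in $7$ slots and can use at most $14$. No result of~\cite{ldp} is used in our proofs.

\subsection{Optimality analysis}\label{sec:opt}

The converse rests on a statement about a single batch of packets.

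\begin{lemma}\label{lem:batch}
There is an absolute constant $C_1$ with the following property. Let $L\ge1$ and $\nu\ge128L$. Take finitely many undelivered packets $J$, with integers $X_J\ge256$ and $d_J\ge1$ such that $\phi_\nu(X_J,d_J)>1$. Suppose a scheduler makes at most $L$ transmissions of these packets per slot, and leaves each $J$ undelivered after $d_J$ slots with probability at most $b^{-X_J/2}$. Then $\sum_J\phi_\nu(X_J,d_J)\le C_1L$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:batch}.\end{proof}

\begin{theorem}[Capacity for Arbitrary Traffic]\label{thm:opt}
Let $\nu^*$ be the least integer that passes the test. For an absolute constant $C$,
\[
\frac{\nu^*}{C\beta}\le N^*\le C\beta\,\nu^* ,
\]
and PE scheduling attains the upper bound. If the reliabilities differ, run the test and the algorithm as though all were $\min_jp_j$. The same bounds then hold with the left side divided by $\lceil\mu\rceil$.
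\end{theorem}
\begin{proof}See Appendix~\ref{app:opt}.\end{proof}

For deadlines that are not extremely short, Band 2 alone suffices and the answer is simpler.

\begin{theorem}[Separation of Reliability and Interference]\label{thm:long}
Suppose the reliabilities are equal and $2^{D_j}>X_j$ for all $j$. Put
\[
\nu_0=\Big\lceil\max\Big\{\rho_{\max},\ \max_{i,t}\sum_{j\in M_i^+,\ D_j\le t}\Big(\frac1t+\frac1{T_j}\Big)\Big\}\Big\rceil .
\]
Then $\nu_0/(8\beta)\le N^*\le6656\,\nu_0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:long}.\end{proof}

The targets $S_j$ enter $\nu_0$ only through a maximum. Consider a cell of $n\ge\max\{X,D\}$ identical links with $T=D$ and $2^D>X$. Reservation needs $nX/D$ channels, while $N^*=O(n/D)$. For fixed $p$, the ratio grows like $\log(1/\delta)$.

\subsection{First-order capacity for synchronous frames}

We now allow arbitrary reliabilities $p_j$. Suppose all links have the same period and release their packets simultaneously. Let $N_{\rm sync}$ be the least number of channels on which some scheduler provides the PPRC guarantee for this pattern.

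\begin{definition}[Kraft Number]
The \emph{Kraft number} $B$ is the unique positive solution of
\[
\chi_f\Big(\big((\rho_j/B)^{D_j}\big)_j\Big)=1 .
\]
\end{definition}

Always $B\ge\rho_{\max}$. In one cell, $N\ge B$ is exactly \eqref{eq:kraft}. In a perfect conflict graph, it says that \eqref{eq:kraft} holds on every clique.

\begin{theorem}[Kraft-Type Capacity Law]\label{thm:kraft}
Let $0<\epsilon<1/2$ and $u=\lceil\epsilon^{-1}\log_2(2n)\rceil$. On every conflict graph,
\[
(1-2\epsilon)B-2(\Delta+1)u-\frac{32\kappa(1+\ln\mu)}{\epsilon^3}\rho_{\max}
\ \le\ N_{\rm sync}\ \le\ \Big\lceil\frac{B}{1-\epsilon}\Big\rceil+2(\Delta+1)u .
\]
Hence $N_{\rm sync}/B\to1$ along every sequence of networks in which
\[
\frac{B}{\kappa(1+\ln\mu)\rho_{\max}+(\Delta+1)\log(2n)}\to\infty .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:kraft}.\end{proof}

The scheduler behind the upper bound gives each pending packet a share of the channels equal to its term in \eqref{eq:kraft}. It recomputes that term in every slot, from the remaining deadline and from the improbability of the failures seen so far.

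\subsection{Remarks: implementation}

PE scheduling needs $\nu$, $b$, an upper bound on $\beta$, the link's own acknowledgements, and the priorities and decisions of its neighbors. It needs no knowledge of future releases. Like LDP, it completes a greedy selection within each slot, and we do not bound the number of message rounds that this takes. The constants in Theorems~\ref{thm:suff}--\ref{thm:long} were chosen for short proofs and are too large for direct use in dimensioning. The scheduler of Theorem~\ref{thm:kraft} is centralized, and we make no claim about its running time.

\section{Numerical Examples}\label{sec:num}

\paragraph{A cell at typical parameters}
Take $100$ synchronous links with $T=D=10$, $p=0.99$ and $\delta=10^{-9}$, so that $X=5$. Reservation needs $50$ channels, and every scheduler needs at least $10$. In fact $15$ suffice. Send each packet once in slots $1$--$7$, and use slots $8$--$10$ for four more copies of up to $11$ failed packets. A packet is lost only if five of its own transmissions fail, or if its first one fails together with $11$ others. This has probability at most $10^{-10}+0.01/11!<10^{-9}$.

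\paragraph{The value of one feedback round}
In a cell with a common deadline $D$, the Kraft number is $\|X\|_D/D$, where $\|X\|_D=(\sum_jX_j^D)^{1/D}$. Reservation needs $\|X\|_1/D$ channels. For $n$ identical synchronous links with $D=2$, Theorem~\ref{thm:kraft} gives $N_{\rm sync}\sim X\sqrt n/2$ as $n\to\infty$ with $X/(\sqrt n\log n)\to\infty$. Reservation needs $Xn/2$.

\section{Concluding Remarks}\label{sec:end}

With acknowledgements, the reservation demand $X_j$ is not the right measure of what a per-packet guarantee costs. For bounded interference degree and comparable link reliabilities, the effective pairs $(a_j,h_j)$ determine the number of channels within a constant factor, and one-hop coordination attains it. For synchronous frames in the regime of Theorem~\ref{thm:kraft}, the capacity region is the stable set polytope after each normalized work density is raised to the power of its deadline. We leave open the first-order capacity for asynchronous traffic, the reduction of $\beta^2$ to $\beta$, and correlated losses.

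\appendices

\section{Proof of Lemma~\ref{lem:1}}\label{app:1}

Fix a packet $I$ of link $i$. If $h_j\le h_i$, at most $2(1+h_i/T_j)$ packets of link $j$ have one of their first $h_j$ slots among the first $h_i$ slots of $I$. Each wants at most $2a_j$ bundles. By \eqref{eq:test} with $t=h_i$, all such packets in $M_i^+$, including $I$, want at most $4\nu h_i$ bundles in total.

Suppose $I$ got fewer bundles than it wants. Then these packets would have taken all $4\nu$ bundles in each of the $h_i$ slots, while taking strictly less than their total demand. This is a contradiction.

Since $a_i=1$ or $h_i=1$, the bundles of $I$ lie in one slot. Band 1 ignores outcomes, so that slot is deterministic. Finally, at most $\beta$ links of $M_i^+$ share a bundle, which gives the bound $4\beta\nu$.

\section{Proof of Lemma~\ref{lem:2}}\label{app:2}

Let $W=W_i$. Let $\mathcal J$ be the set of packets of links $j\in H\cap M_i^+$ with $W_j\le W$ that can use Band 2 during the first $W$ slots of our packet. Counting as in Appendix~\ref{app:1} gives $|\mathcal J|\le2\nu W$.

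By \eqref{eq:F}, $\E\,b^{F_J}\le2$. Hence
\[
\Pr\Big(\sum_{J\in\mathcal J}F_J\ge \frac{KW}{128}\Big)\le2^{2\nu W}b^{-KW/128}\le b^{-KW/256}.
\]
Assume that this event does not occur. A packet $J$ takes at most $F_J+15(F_J+1)$ bundles of Band 2 in its lifetime. So $\mathcal J$ takes at most $KW/8+30\nu W\le KW/4$ in total. In at least $W/2$ of the $W$ slots, it therefore takes at most $K/2$ bundles.

If our packet stays undelivered, it gets at least $\min\{15(z+1),K/2\}$ bundles in each such slot. Either at least $W/4$ of these slots multiply $z+1$ by $16$ or more, or at least $W/4$ of them add $K/2$ or more to $z$. This proves the claim.

\section{Proof of Lemma~\ref{lem:3}}\label{app:3}

Let $y_J(t)$ be the number of Band 3 bundles of packet $J$ in slot $t$. All sums over $J$ range over packets of links in $M_i^+$.

\emph{One slot.} Suppose $\pi_t>0$, and put $\gamma=(y_I(t)+1)/z_I(t)$. Then $I$ competed for all $K$ bundles with priority at least $1/\gamma$. So each bundle was taken in $M_i^+$ with priority at least $1/\gamma$. Packet $J$ takes its $m$th bundle with priority $z_J(t)/m$, and therefore
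\[
\sum_J\min\{y_J(t),\gamma z_J(t)\}\ge K .
\]
If $0<\sigma\le\pi_t$, then $K/\sigma\ge\gamma$. It follows that
\begin{equation}\label{eq:slot}
\sum_J\min\{\sigma y_J(t)/K,\ z_J(t)\}\ge\sigma\qquad\text{for all }0\le\sigma\le\pi_t .
\end{equation}

\emph{Many slots.} Suppose $\sum_{t\in\mathcal T}\pi_t\ge3X$. As $|\mathcal T|<2X$, there are integers $0\le\sigma_t\le\pi_t$ for $t\in\mathcal T$ with sum exactly $X$. Put $\sigma_t=0$ outside $\mathcal T$. We bound the contribution of $J$ to \eqref{eq:slot}, summed over $t$ with $\sigma=\sigma_t$, in two ways.

First, $\sigma_t\le K$, so the contribution is at most $\sum_t\min\{y_J(t),z_J(t)\}$. This is at most $2F_J$: the last slot in which $J$ is pending gives at most $F_J$, and so do all earlier slots together. Second, $y_J(t)>0$ requires $1\le t-\tau_J\le F_J$, and then $y_J(t)\le8F_Jb^{F_J}$. Hence $\sum_Jc_J\ge X$, where
\[
c_J=\min\Big\{2F_J,\ \frac{8F_Jb^{F_J}}{K}\sum_{t=\tau_J+1}^{\tau_J+F_J}\sigma_t\Big\}.
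\]

\emph{Union bound.} Fix a vector $(\sigma_t)$ of nonnegative integers on $\mathcal T$ with sum $X$. Since $\tau_J$ is deterministic, $c_J$ is a function of $F_J$ alone, and the $c_J$ are independent. On the event $F_J=m\ge1$, convexity gives $b^{5c_J}-1\le b^{10m}c_J/(2m)$. By \eqref{eq:F} and Lemma~\ref{lem:1},
\[
\sum_J\big(\E\,b^{5c_J}-1\big)\le\sum_{m\ge1}\frac{4b^{-2m}}{K}\sum_J\sum_{t=\tau_J+1}^{\tau_J+m}\sigma_t
\le\frac{16\beta\nu X}{K}\sum_{m\ge1}m4^{-m}\le\frac{4X}9 .
\]
So $\Pr(\sum_Jc_J\ge X)\le e^{4X/9}b^{-5X}$. There are at most $2^{X+|\mathcal T|-1}\le8^X/4$ vectors $(\sigma_t)$. Since $8e^{4/9}<16\le b^4$, the union bound gives $b^{-X}/4$.

\section{Proof of Theorem~\ref{thm:suff}}\label{app:suff}

Fix a packet $I$ of link $i$, and drop the subscripts $i$ and $I$. We show that, outside an event of probability $b^{-X}/2$, a miss forces $I$ to have made at least $X$ shots. By \eqref{eq:F}, the miss probability is then at most $b^{-X}/2+b^{-13X}\le\delta$.

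Let $s_k$ be the maximum of $1$ and the $(d-k)$-fold iterate of $f$ at $X$. Since $R\ge1$,
\begin{equation}\label{eq:ladder}
s_1=a,\qquad s_d=X,\qquad s_{k+1}\le\min\{Rs_k,b^{s_k}\}.
\end{equation}
If $I$ is eligible in slot $t$, then $z(t)\ge1$, and the definition of $\pi_t$ gives
\begin{equation}\label{eq:g1}
z(t+1)\ge z(t)\min\{8b^{z(t)},\ K/\pi_t\},
\end{equation}
with $K/0=\infty$. Put $x_t=\pi_td/(3X)$. For $\pi_t>0$, the inequality $e^{-x}\le1/(ex)$ gives $8Re^{-x_t}\le24\nu/(e\pi_t)\le K/\pi_t$. Hence
\begin{equation}\label{eq:g2}
z(t+1)\ge8z(t)\min\{b^{z(t)},R\}\,e^{-x_t}.
\end{equation}
In each case below we apply Lemma~\ref{lem:3} to a fixed set $\mathcal T$ of at most $d-1$ slots, as \eqref{eq:d2X} allows. Outside an event of probability $b^{-X}/4$, we then have $\pi_t<3X$ on $\mathcal T$ and $\sum_{t\in\mathcal T}x_t\le d$. Assume this, and assume that $I$ is never delivered.

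\emph{Case 1: the link is not heavy.} Take $\mathcal T=\{\tau+1,\dots,\tau+d-1\}$, which ends no later than the deadline. Write $z_k=z(\tau+k)$. On $\mathcal T$ we have $K/\pi_t\ge\ell\ge2$. We claim that
\[
z_k\ge k\quad\text{and}\quad z_k\ge\min\{s_k,\ell\}\qquad(1\le k\le d).
\]
For $k=1$ this follows from $z_1\ge a$. If it holds for some $k<d$, then $I$ is eligible in slot $\tau+k$. By \eqref{eq:g1}, $z_{k+1}\ge2z_k$ and $z_{k+1}\ge\min\{b^{z_k},\ell\}\ge\min\{s_{k+1},\ell\}$. This proves the claim.

Since $b^\ell\ge R$, the claim and \eqref{eq:ladder} give $\min\{b^{z_k},R\}\ge s_{k+1}/s_k$. Multiplying \eqref{eq:g2} over $\mathcal T$ yields $z_d\ge8^{d-1}e^{-d}X\ge X$ for $d\ge2$. For $d=1$ we have $z_1\ge a=X$ directly.

\emph{Case 2: the link is heavy.} From $4096\nu<3X\ell$, $X=\nu d/R$ and $R=2^\ell/4$, we get $d>341\cdot2^\ell/\ell$. As $\ell\ge2$, this implies $d>682$ and $\ell\le2\log_2d$. Thus $g=\lfloor d/(2\ell)\rfloor$ satisfies
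\[
g\ge\log_2d,\qquad \frac d{4\ell}\le g\le \frac d4 .
\]
In particular $W=h+g\le D$. By \eqref{eq:d2X}, $R\le2\nu$, so $\ell\le3\nu$. Using also $R/\ell\ge1/2$, we obtain
\[
2^W\ge2^hd\ge h+d,\qquad \frac{KW}8\ge h+d,\qquad \frac{KW}{256}\ge\frac{4\nu d}{\ell}=\frac{4XR}\ell\ge2X .
\]
The heavy links satisfy the hypothesis of Lemma~\ref{lem:2}, by \eqref{eq:test} and $h_j\le W_j$. Also $X\ge d/2\ge2$. So, outside a further event of probability $b^{-2X}\le b^{-X}/4$, after $W$ slots we have $z\ge h+d-1=D$. By Lemma~\ref{lem:1}, also $z\ge a$.

Let $\mathcal T$ consist of the remaining $d-1-g$ slots. In all of them $I$ is eligible and $b^z\ge2^\ell\ge R$. By \eqref{eq:g2}, the final number of shots is at least
\[
a(8R)^{d-1-g}e^{-d}=aR^{d-1}\cdot8^{d-1}\,2^{-(\ell+1)g}e^{-d}\ge X\cdot2^{3d-3-3d/4}e^{-d}\ge X .
\]
Here we used $aR^{d-1}\ge X$, which follows from \eqref{eq:ladder}. The three bands use $13(4\nu+2K)$ channels in total, as stated.

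\section{Proof of Lemma~\ref{lem:batch}}\label{app:batch}

Divide the packets into classes $(X,d)$, where $X$ is a power of two, $X/2<X_J\le X$ and $d_J=d$. Fix a class with $m\ge1$ packets, and put $\phi=\phi_\nu(X,d)>1$. Each of its packets is undelivered after $d$ slots with probability at most $b^{-X/4}$. That probability is also at least $b^{-Ld}$, so $X\le4Ld$. Consequently $R=\nu d/X\ge32$, and $Q=\lceil16Ld/X\rceil$ satisfies $Q\le R/4$.

Let $U_k$ be the number of transmissions of the class in slot $k$. Put $U=\sum_{k=1}^d2^{-k}\E\,U_k$ and $c=1/32000$. We prove
\begin{equation}\label{eq:class}
m\phi\le\frac{128\,U+11X4^{-d}}{c}.
\end{equation}
This suffices. Over all classes, the values $U$ sum to at most $L$, and the values $X4^{-d}$ sum to at most $\sum_d8Ld4^{-d}<4L$. Since $\phi_\nu(X_J,d)\le\phi$, the lemma follows with $C_1=172/c$.

Suppose that \eqref{eq:class} fails.

\emph{The ladder.} Put $s_1=\phi$ and $s_{k+1}=\min\{Rs_k,b^{s_k}\}$, so that $s_d=X$. If $s\ge1$ and $Rs\le b^s$, then $b^{Rs}\ge(Rs)^2\ge R^2s$. Hence there is an index $r\le d$ such that $s_{k+1}=b^{s_k}$ for $k<r$ and $s_{k+1}=Rs_k$ for $r\le k<d$. In particular $s_r=XR^{-(d-r)}$.

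Define $m_1=m$ and $m_{k+1}=m_kb^{-s_k/2}/4$ for $k<r$. The ratio of $m_{k+1}s_{k+1}$ to $m_ks_k$ is $b^{s_k/2}/(4s_k)$. It is always at least $1/5$. It is at least $4$ for $k\ge4$, because then $s_k>16$. Therefore
\begin{equation}\label{eq:mk}
m_ks_k\ge c\,4^km\phi\qquad(k\le r).
\end{equation}
Using $R\ge4Q$ and the failure of \eqref{eq:class}, we deduce
\begin{equation}\label{eq:mr}
m_r\ge c\,4^dQ^{d-r}m\phi/X\ge11\,Q^{d-r}.
\end{equation}

\emph{Typical failures, before slot $r$.} We have $\E\,U_k\le2^kU<2^kc\,m\phi/128$. By Markov's inequality and \eqref{eq:mk}, with probability at least $3/4$ we have $U_k\le m_ks_k/32$ for all $k\le r$.

Suppose that this bound holds in slot $k$ and that at least $m_k$ packets of the class are undelivered at its start. Then at least $m_k/2$ of them get at most $s_k/16$ transmissions. For $k<r$, these survive the slot independently, and the expected number of survivors is at least $2m_{k+1}$. By Chebyshev's inequality, fewer than $m_{k+1}$ survive with conditional probability at most $2/m_{k+1}$. These probabilities sum to at most $8/(3m_r)\le1/4$.

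So with probability at least $1/2$, at least $m_r/2$ undelivered packets get at most $s_r/16$ transmissions each in slot $r$.

\emph{Rare failures, from slot $r$ on.} Condition on such a history and on the allocation of slot $r$. Form disjoint groups of $Q^{d-r}$ of these packets. By \eqref{eq:mr}, there are at least $m_r/(4Q^{d-r})\ge cm/X$ groups.

Fix a group. It gets at most $Q^{d-r}s_r/16\le X/16$ transmissions in slot $r$. In each later slot, shrink the group by a factor $Q$, keeping the members that get the fewest transmissions in that slot. Together they get at most $L/Q\le X/(16d)$. With conditional probability at least $b^{-X/8}$, all these transmissions fail, and then one member is undelivered after slot $d$.

The expected number of undelivered packets of the class is thus at least $\frac{cm}{2X}b^{-X/8}$. For $X\ge256$ this exceeds $mb^{-X/4}$, a contradiction.

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

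The upper bound is Theorem~\ref{thm:suff}. For the lower bound, take a scheduler that provides the guarantee on $N$ channels when every link $j$ releases in slots $1,1+T_j,\dots$. Put $L=\beta N$ and $\nu=C_2L$, where $C_2$ is an integer with $C_2\ge16\cdot256^2+6C_1+8$. We show that $\nu$ passes the test.

Fix $i$ and $t$. The links of $M_i^+$ make at most $L$ transmissions per slot. Split those with $h_j\le t$ into three groups. For a group, let $P=\sum_j\lceil t/T_j\rceil$ be the number of packets that it releases in slots $1,\dots,t$. Then $\sum_j(1/t+1/T_j)\le2P/t$.

\emph{Links with $X_j<256$.} Here $R_j\ge1$, so $a_j\le X_j<256$. By \eqref{eq:d2X}, the $P$ packets expire by slot $2t+512\le4\cdot256\,t$. Each must be sent at least once with probability at least $1/2$. Hence $P\le8\cdot256\,Lt$, and the group contributes at most $16\cdot256^2L$ to \eqref{eq:test}.

\emph{Links with $X_j\ge256$ and $a_j>1$.} Here $d_j=D_j$ and $\delta_j\le b^{-X_j/2}$. Lemma~\ref{lem:batch}, applied to their first packets, gives $\sum_ja_j\le C_1L$. The group contributes at most $2C_1L$.

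\emph{Links with $X_j\ge256$ and $a_j=1$.} Here $d_j\ge2$, and $\phi_\nu(X_j,d_j-1)>1$ by minimality. Each of the $P$ packets expires by slot $(2t-1)+(d_j-1)$.

Condition on the history of the first $2t-1$ slots. By Markov's inequality, each packet has conditional miss probability at most $2\delta_j\le b^{-X_j/2}$ with probability at least $1/2$. So for some history this holds for at least $P/2$ packets. At least $P/2-2tL$ of them have not been sent at all. Apply Lemma~\ref{lem:batch} to those packets, with $d_J=d_j-1$. It gives $P/2-2tL\le C_1L$, so the group contributes at most $(8+4C_1)L$.

The three contributions sum to at most $\nu$. Hence $\nu^*\le C_2\beta N^*$.

Finally, let the reliabilities differ and put $p=\min_jp_j$. The proof of Theorem~\ref{thm:suff} uses the channel only through \eqref{eq:F} and independence, so it still applies. Conversely, $\lceil\mu\rceil$ copies of reliability $p$ succeed with probability at least $p_j$. By disregarding successes at random, they simulate one transmission on link $j$ exactly. So the network with common reliability $p$ needs at most $\lceil\mu\rceil N^*$ channels, and the lower bound above applies to it.

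\section{Proof of Theorem~\ref{thm:long}}\label{app:long}

Run only Band 2, for all links, with $W_j=D_j$ and $K=512\nu_0$. By Lemma~\ref{lem:2}, except with probability $b^{-2\nu_0D_i}\le b^{-2X_i}$, an undelivered packet of link $i$ makes at least $\min\{2^{D_i},64\nu_0D_i\}-1\ge X_i$ shots. Its miss probability is therefore at most $b^{-2X_i}+b^{-13X_i}\le\delta_i$. This uses $13K=6656\nu_0$ channels.

Conversely, on $N$ channels a packet of link $j$ is missed with probability at least $b^{-ND_j}$, so $N^*\ge\rho_{\max}$. Now use the periodic pattern starting in slot $1$. Let $P$ be the number of packets released in slots $1,\dots,t$ by the links of $M_i^+$ with $D_j\le t$. Each must be sent by slot $2t$ with probability at least $1/2$, so $P\le4t\beta N^*$. The sum in the definition of $\nu_0$ is at most $2P/t\le8\beta N^*$.

\section{Proof of Theorem~\ref{thm:kraft}}\label{app:kraft}

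It suffices to consider one frame. Put $w_j=(\rho_j/B)^{D_j}$, so that $\chi_f(w)=1$.

\subsection{Upper bound}

\emph{Rounding.} Let $\chi_f(y)\le B$. We first show that the stated number of channels can give every link $j$ at least $y_j+u$ transmissions in one slot.

There is a random independent set that contains each $j$ with probability at least $y_j/B$. Draw one independently for each of $\lceil B/(1-\epsilon)\rceil$ channels, and let $Y_j$ count those containing $j$. Since $1-e^{-\epsilon}\ge\epsilon(1-\epsilon)$, we have $\E\,e^{-\epsilon Y_j}\le e^{-\epsilon y_j}$. Hence $\Pr(Y_j\le y_j-u)\le e^{-\epsilon u}\le1/(2n)$, and some outcome has $Y_j\ge y_j-u$ for all $j$. Add $2u$ copies of a proper $(\Delta+1)$-coloring.

\emph{The scheduler.} It keeps a number $\Gamma_t$, with $\Gamma_1=0$. In slot $t$, a pending packet $j$ has $k=D_j-t+1$ slots left and gets the weight
\[
w_j(t)=\bigg(\frac{(X_j-\Gamma_t/\lambda_j)^+}{kB}\bigg)^{k}.
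\]
All other links have weight $0$. Each pending packet is sent at least $Bw_j(t)+u$ times, by a fixed deterministic rule. Let $\mathcal F_t$ be the set of pending packets that are not delivered in slot $t$. Put
\[
c_t=\sum_{j\in\mathcal F_t}\lambda_jBw_j(t),\qquad\Gamma_{t+1}=\Gamma_t+c_t .
\]

By the rounding step, these allocations are possible provided $\chi_f(w(t))\le1$. For $t=1$ this holds because $w(1)=w$. For later slots we show the stronger bound $\sum_jw_j(t+1)\le1$.

Take $j\in\mathcal F_t$ with $w_j(t+1)>0$, and put $x=X_j-\Gamma_t/\lambda_j$. Apply the arithmetic--geometric mean inequality to the number $c_t/(\lambda_jB)$ and $k-1$ copies of $(x-c_t/\lambda_j)/((k-1)B)$. These $k$ numbers sum to $x/B$, so
\[
c_t\,w_j(t+1)\le\lambda_jB\,w_j(t).
\]
Summing over $\mathcal F_t$ gives $c_t\sum_jw_j(t+1)\le c_t$, which proves the bound when $c_t>0$. If $c_t=0$, all weights on $\mathcal F_t$ are zero and remain zero.

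\emph{The miss probability.} In slot $D_i$, a pending packet $i$ has $Bw_i(D_i)=(X_i-\Gamma_{D_i}/\lambda_i)^+$. A miss therefore implies $\Gamma_{D_i+1}\ge\lambda_iX_i$. So a history $(\mathcal F_1,\dots,\mathcal F_{D_i})$ in which $i$ misses has probability at most
\[
\prod_{t\le D_i}2^{-c_t-u|\mathcal F_t|}\le2^{-\lambda_iX_i}\prod_j2^{-um_j}.
\]
Here $m_j$ is the number of these sets that contain $j$. The sets are nested, so the numbers $m_j$ determine the history, and $m_i\ge1$. Summing over histories, the miss probability is at most $2^{-\lambda_iX_i}\,2^{-u}(1-2^{-u})^{-n}$. Since $2^{-u}\le1/(2n)$, this is at most $2^{-\lambda_iX_i}\le\delta_i$.

\subsection{Lower bound}

Write $E_1=2(\Delta+1)u$ and $E_2=32\kappa(1+\ln\mu)\rho_{\max}/\epsilon^3$. Suppose a scheduler provides the guarantee on $N<(1-2\epsilon)B-E_1-E_2$ channels. Then
\begin{equation}\label{eq:N}
N\le(1-\epsilon)^2B,\qquad N<(1-\epsilon)(B-E_1-E_2),\qquad\rho_{\max}\le\epsilon B/2 .
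\end{equation}
Condition on the allocation of the first slot, in which link $j$ gets $y_j$ transmissions. Then $\chi_f(y)\le N$. Call link $j$ \emph{small} if $\rho_j<2u$. Call it \emph{thin} if it is not small and $y_j\le(1-\epsilon)Bw_j$.

Sort the thin links into classes $(D,\rho,\lambda)$ by the conditions
\[
D_j=D,\qquad(1-\epsilon/4)\rho<\rho_j\le\rho,\qquad(1-\epsilon/4)\lambda<\lambda_j\le\lambda .
\]
Here $\rho$ and $\lambda$ run over geometric sequences of ratio $1-\epsilon/4$ that start at $\rho_{\max}$ and $\max_j\lambda_j$. For each class put $Q=\lceil(1-\epsilon)B/\rho\rceil$. By \eqref{eq:N}, $Q\le(1-\epsilon/2)B/\rho$.

\emph{Some clique contains $Q^{D-1}$ thin links of one class.} Suppose not. Then each class has $w$-weight at most $Q^{D-1}(\rho/B)^D\le(1-\epsilon/2)^{D-1}\rho/B$ in each clique. Summing over $D$, $\rho$ and $\lambda$, the thin links of a clique weigh at most
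\[
\frac2\epsilon\cdot\frac{4\rho_{\max}}{\epsilon B}\cdot\Big(1+\frac{4\ln\mu}\epsilon\Big)\le\frac{E_2}{\kappa B}.
\]
By \eqref{eq:greedy}, the restriction of $w$ to the thin links has $\chi_f\le E_2/B$. Small links have $w_j\le\rho_j/B<2u/B$, so the restriction to them has $\chi_f\le E_1/B$. On all other links $w_j\le y_j/((1-\epsilon)B)$. Hence
\[
1=\chi_f(w)\le\frac{E_1+E_2}{B}+\frac{N}{(1-\epsilon)B}<1
\]
by \eqref{eq:N}, a contradiction.

\emph{Such a set is too likely to fail.} Its $Q^{D-1}$ links get at most $Q^{D-1}(1-\epsilon)B(\rho/B)^D\le(1-\epsilon)\rho$ transmissions in slot $1$. In each of the slots $2,\dots,D$, shrink the set by a factor $Q$, keeping the links that get the fewest transmissions. The set lies in a clique, so the links kept get at most $N/Q\le(1-\epsilon)\rho$ transmissions in total.

With probability at least $2^{-(1-\epsilon)\lambda D\rho}$, all these transmissions fail, and some link $j$ of the class misses its deadline. Every link of the class has $\lambda_j(X_j-1)\ge(1-\epsilon/2)\lambda D\rho-\lambda$. Moreover $\rho\ge2u$ and $\lambda\ge1$. Therefore
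\[
\sum_j2^{\lambda_j(X_j-1)}\Pr(j\text{ misses})\ge2^{\lambda(\epsilon D\rho/2-1)}\ge2^{\lambda(\epsilon u-1)}\ge n .
\]
This holds for every allocation of the first slot, so it also holds without conditioning. But the guarantee makes each of the $n$ terms smaller than $1$. This contradiction proves the lower bound. The asymptotic statement follows by letting $\epsilon$ tend to $0$ slowly enough.

\end{document}
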